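# Linear MDPs with $\tilde O(\sqrt{dK})$ Regret without a Superlinear Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in linear MDPs with $d$ features, $A$ actions, horizon $H$, and an arbitrary state space. Published guarantees that are polynomial in $H$ become informative only after order $d^2$ episodes, even with two actions. For tabular MDPs and linear contextual bandits, order $d$ episodes suffice. We show that they suffice for linear MDPs as well. Our first algorithm, GeoElim, has expected regret $\tilde O(H^4\sqrt{dK})$ for every number of episodes $K$, with polylogarithmic dependence on $A$. It explores by a multiplicative policy update that needs only $\lceil H\log A\rceil$ rounds, whatever the dimension, so every regression can use fresh samples. The bound also holds with the information gain in place of $d$. For non-adaptive initial states, this gives the regret rate for kernel MDPs sought by Vakili (2024). Our second algorithm, GeoSplit, corrects the output of the first on a separate sample and has regret $\tilde O(\sqrt{dH^3K}+dH^{16})$. It therefore reaches the minimax rate after a burn-in that is linear in $d$. Both algorithms run in polynomial time.

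## 1 Introduction

Linear MDPs are a basic model for reinforcement learning in large state spaces (Yang and Wang, 2019; Jin et al., 2020). Their minimax regret is usually quoted as $\tilde\Theta(d\sqrt{H^3K})$ (Zhou et al., 2021; He et al., 2023), which corresponds to a sample complexity quadratic in $d$. The lower bound, however, uses $2^{d-1}$ actions. With few actions, the two familiar special cases both have sample complexity linear in $d$. These are tabular MDPs, where $d$ is the number of state-action pairs, and linear contextual bandits, where $H=1$.

Can a linear MDP with few actions be learned from a number of episodes that is nearly linear in $d$ and polynomial in $H$? Improving the leading term of a regret bound does not answer this question, because an additive term of order $d^2$ makes the bound vacuous when $K\ll d^2$. This regime is unavoidable in nonparametric models, where the effective dimension grows with $K$ and can exceed $\sqrt K$.

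We answer the question affirmatively. The results are the following.

- GeoElim has regret $\tilde O(H^4\sqrt{dK})$ for all $K$. To our knowledge, it is the first algorithm for general linear MDPs whose sample complexity is $\tilde O(d\,\mathrm{poly}(H)/\epsilon^2)$ at every accuracy $\epsilon$ (see Table 1).
- The same algorithm has regret $\tilde O(H^4\sqrt{\gamma_KK})$ in kernel MDPs, where $\gamma_K$ is the maximum information gain. We do not assume that value functions lie in a reproducing kernel Hilbert space (RKHS).
- GeoSplit has regret $\tilde O(\sqrt{dH^3K}+dH^{16})$. Its leading term matches the tabular lower bound up to logarithms, and its burn-in term is linear in $d$.
- The main technical step is to analyze the update $\pi_{j+1}\propto\pi_jQ_j$ through geometric means, which pass through Bellman backups. This covers all policies in a number of rounds independent of $d$ and $\epsilon$. The proofs use no covering numbers.

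**Table 1.** Guarantees for linear MDPs. The third column gives the power of $d$ in the number of episodes needed for the guarantee to be nontrivial. The first three bounds hold with high probability for arbitrary initial states. Ours hold in expectation for i.i.d. initial states, and that of GeoElim extends to any fixed sequence (Appendix A).

| Algorithm | Guarantee $\tilde O(\cdot)$ | Nontrivial after | Polynomial time |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | regret $\sqrt{d^3H^4K}$ | $d^3$ | ✓ |
| ELEANOR (Zanette et al., 2020) | regret $dH^2\sqrt K$ | $d^2$ | ✗ |
| LSVI-UCB++ (He et al., 2023) | regret $d\sqrt{H^3K}+d^7H^8$ | $d^7$ | ✓ |
| Optimistic NPG (Liu et al., 2023) | $d^2\mathrm{poly}(H)/\epsilon^3$ episodes | $d^2$ | ✓ |
| GeoElim (ours) | regret $H^4\sqrt{dK}$ | $d$ | ✓ |
| GeoSplit (ours) | regret $\sqrt{dH^3K}+dH^{16}$ | $d$ | ✓ |

## 2 Related Work

The leading term $d\sqrt{H^3K}$ was obtained by Hu et al. (2022), Agarwal et al. (2023), and He et al. (2023), each with an additive term of high degree in $d$. Yang and Wang (2019) obtain sample complexity linear in $d$, but need a generative model and anchor states. In tabular MDPs, Zhang et al. (2024) attain $\tilde O(\sqrt{dH^3K})$ for all $K$. For finite-armed linear and kernel bandits, the rates $\sqrt{dK}$ and $\sqrt{\gamma_KK}$ come from Auer's construction of independent samples (Auer, 2002; Chu et al., 2011; Valko et al., 2013). Vial et al. (2022) adapt that construction to misspecified linear MDPs, with leading term $\sqrt{d^3H^4K}$.

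For kernel MDPs, the bound of Yang et al. (2020) is at least of order $\gamma_K\sqrt K$, which can be superlinear. Vakili and Olkhovskaya (2023) partition the domain to treat kernels whose eigenvalues scale suitably with its size. Kayal et al. (2025) study reward-free sample complexity, using confidence intervals for targets of bounded RKHS norm. Vakili (2024) poses order-optimal regret for general kernels as an open problem.

Several of our ingredients come from earlier work. The closest algorithm is Optimistic NPG (Liu et al., 2023), which evaluates policies optimistically on fresh on-policy samples split across steps. The update $\pi\propto\pi Q$ goes back to Dayan and Hinton (1997). It also parallels the multiplicative algorithm for optimal design (Silvey et al., 1978), and our telescoping product extends the analysis of that algorithm by Cohen et al. (2019) to MDPs. We use action elimination (Even-Dar et al., 2006), reward shaping (Ng et al., 1999), and regression weights that depend on uncertainty (Zhou and Gu, 2022; He et al., 2023). GeoSplit uses a reference value function (Sidford et al., 2018; Zhang et al., 2020). It separates a pilot sample from the sample used for a linear correction, as Bae and Lee (2026) do to obtain dimension-free confidence widths in logistic bandits.

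## 3 Problem Setting

The state space $\mathcal X$ is standard Borel, the action set is $[A]$, and there are $K$ episodes, with $A,K\ge2$. Each episode starts from an independent state $x_1$ drawn from an unknown distribution. At step $h\in[H]$, the pair $z=(x,a)$ produces an *outcome* $(r,x')$. The reward $r\in[0,1]$ has mean $r_h(z)$, and $x'\sim P_h(\cdot\mid z)$. Write $T_hf=r_h+P_hf$.

Policies are Markov and may be randomized. The functions $V^\pi_h$, $V^*_h$, and $Q^*_h$ have their usual meanings. We write $E_\pi$ for the expectation over a fresh trajectory $z_1,\dots,z_H$ of $\pi$, with all data-dependent functions held fixed. We drop the subscript when only $x_1$ is involved. The symbol $\mathbb E$ denotes expectation over the data. If $\pi^{(k)}$ is played in episode $k$, the regret is
$$R_K=\mathbb E\sum_{k=1}^K\Delta(\pi^{(k)}),\qquad \Delta(\pi)=E[V_1^*(x_1)-V_1^\pi(x_1)].$$

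The agent knows measurable features $\phi_h(z)$ with $\|\phi_h(z)\|\le1$. They lie in $\mathbb R^d$ for a *linear MDP* and in a separable Hilbert space for a *kernel MDP*.

**Assumption 1.** For a known $B\ge1$, every $h$, and every measurable $f:\mathcal X\to[0,1]$, both $r_h$ and $P_hf$ have the form $\langle\phi_h(\cdot),w\rangle$ with $\|w\|\le B$.

**Assumption 2.** For a known $M\ge1$ and every $h$, there is a measure $\nu_h$ of mass at most $M$ such that $P_h(\cdot\mid z)\le\nu_h$ for all $z$.

Assumption 1 is the usual definition of a linear MDP, in which $B=\sqrt d$. The measures $\nu_h$ are unknown, and only $\log M$ enters our bounds.

**Remark 1 (Assumption 2 is automatic in linear MDPs).** Choose pairs $z_1,\dots,z_p$, with $p\le d$, whose features form a basis of the span of all features and have at least half the largest possible volume (Awerbuch and Kleinberg, 2008). By Cramer's rule, $\phi_h(z)=\sum_ic_i\phi_h(z_i)$ with $|c_i|\le2$. Hence $P_h(\cdot\mid z)\le2\sum_iP_h(\cdot\mid z_i)$, and we may take $M=2d$.

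Throughout, $C$ denotes an absolute constant that may change between lines. The notation $\tilde O$ hides powers of $\log(ABHKM)$.

## 4 Challenges in Achieving $\tilde O(\sqrt{dK})$ Regret for All $K$

The noise in a least-squares estimate of $P_hf(z)$ has the form
$$\sum_i a_i(z)\big(f(x_i')-P_hf(z_i)\big).$$
If neither the coefficients nor $f$ depend on the next states $x_i'$, a scalar concentration inequality gives a confidence radius free of $d$. Otherwise the standard remedy is a uniform bound, which costs a factor of at least $\sqrt d$.

Auer's construction secures this independence in bandits because the widths that guide exploration do not depend on the noise. In an MDP, the noise at step $h$ is the state at step $h+1$. It determines the widths at that step, which in turn determine later policies and later targets $f$.

Independence can be restored by collecting new data after every policy change. However, the usual determinant-doubling rule changes the policy order $d$ times, and each new regression needs order $d$ samples. A warm-up based on uniform bounds also costs at least order $d^2$ episodes. We therefore need an exploration method that finishes in a number of rounds independent of $d$. To retain $\sqrt K$ regret, that number must also not grow polynomially with the accuracy.

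## 5 Main Idea and Algorithm Design

Set $\iota=\log(60MAHK^5)$ and $J_0=\lceil H\log A\rceil$. The regularizer is $\lambda=B^{-2}$ in GeoElim and $\lambda=1/(KB^2)$ throughout GeoSplit.

**Regression on a fold.** A *fold* is a set of episodes played with one policy. A *response* at step $h$ is a variable $y=c_1r+c_2f(x')$, where $f:\mathcal X\to[0,1]$, $c_1,c_2\ge0$, and $c_1+c_2\le1$. Its conditional mean is $q(z)=\langle\phi_h(z),w\rangle$ with $\|w\|\le B$. A *proxy* is a function $v$ of the pair. It is *valid* if $v(z)\ge\operatorname{Var}(y\mid z)$ for all $z$. The default proxy is $v\equiv1$.

Let $(z_i,y_i)_{i\le m}$ be the step-$h$ data of a fold, and write $\phi_i=\phi_h(z_i)$. Starting from $\Sigma_0=\lambda I$, define
$$t_i(z)=\sqrt\iota\,\|\phi_h(z)\|_{\Sigma_i^{-1}},\qquad \sigma_i^2=\max\{v(z_i),1/K\}+t_{i-1}(z_i),\qquad \Sigma_i=\Sigma_{i-1}+\sigma_i^{-2}\phi_i\phi_i^\top .$$
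With $t=t_m$, the raw estimate, the estimate, and the width are
$$\tilde q(z)=\sum_{i=1}^m\sigma_i^{-2}\langle\phi_h(z),\Sigma_m^{-1}\phi_i\rangle\,y_i,\qquad \hat q=\operatorname{clip}_{[0,1]}\tilde q,\qquad u=\min\{1,3t\}.\tag{1}$$
The upper and lower estimates are $q^+=\min\{1,\hat q+u\}$ and $q^-=\max\{0,\hat q-u\}$. The width can be computed without reading the step-$h$ outcomes.

**The policy update.** We maintain sets $\mathcal A_h(x)\subseteq[A]$ of active actions, and $\Pi(\mathcal A)$ denotes the policies that use only these actions. Each exploration loop starts from the policy $\pi_1$ that is uniform on $\mathcal A$. Given a nonnegative function $Q_{j,h}$, it sets
$$V_{j,h}(x)=\sum_a\pi_{j,h}(a\mid x)Q_{j,h}(x,a),\qquad \pi_{j+1,h}(a\mid x)=\pi_{j,h}(a\mid x)\frac{Q_{j,h}(x,a)}{V_{j,h}(x)}.\tag{2}$$
The policy is left unchanged where $V_{j,h}(x)=0$. All value functions at step $H+1$ are zero.

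The reward in round $j$ is the width of a fold collected by $\pi_j$ itself. This reward is small under $\pi_j$, since a sample covers its own distribution. On the other hand, (2) forces the policies $\pi_j$ to compete with every active policy, up to a constant factor. It follows that the folds together cover every active policy.

> **Algorithm 1: Pilot$(\mathcal A,m)$**
>
> 1. Let $\pi_1$ be uniform on $\mathcal A$. For $j=1,\dots,J_0$:
>    - (a) For each $h$, play a *sealed* fold of $m$ episodes with $\pi_j$. Use only its step-$h$ pairs, and let $u_{j,h}$ be its width.
>    - (b) For $h=H,\dots,1$, play a new fold of $m$ episodes with $\pi_j$. Let $Y_{j,h}$ be its upper estimate for the response $V_{j,h+1}(x')$. Set $Q_{j,h}=u_{j,h}+(1-u_{j,h})Y_{j,h}$ and apply (2).
> 2. For $h=H,\dots,1$, read the step-$h$ outcomes of the $J_0$ folds sealed for step $h$, and compute (3)–(5).
> 3. Return $(\mathcal A',F,v)$.

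In step 2, let $[y]^+$ be the smallest of the $J_0$ upper estimates for a response $y$, and let $[y]^-$ be the largest lower estimate. For $f:\mathcal X\to[0,H-h]$, put
$$T_h^\pm f=\min\big\{H-h+1,\;H[(r+f(x'))/H]^\pm\big\}.$$
The pilot computes
$$Q_h^\pm=T_h^\pm V^\pm_{h+1},\qquad V_h^\pm(x)=\max_{a\in\mathcal A_h(x)}Q_h^\pm(x,a),\tag{3}$$
$$\mathcal A'_h(x)=\big\{a\in\mathcal A_h(x):Q_h^+(x,a)\ge\min\{V_h^+(x),V_h^-(x)\}\big\},\qquad F_h(x)=\min_{a\in\mathcal A'_h(x)}T_h^-F_{h+1}(x,a),\tag{4}$$
$$v_h=\min\big\{1,\;2H^{-2}+2[y^2]^+-2([y]^-)^2\big\},\qquad\text{where } y=F_{h+1}(x')/H.\tag{5}$$
We call $F$ the *floor*, because it bounds from below the value of every surviving policy.

**GeoElim** starts from $\mathcal A^0\equiv[A]$. For $s=1,2,\dots$, it obtains $\mathcal A^s$ from Pilot$(\mathcal A^{s-1},2^s)$. It stops after $K$ episodes.

**Correcting the pilot.** GeoSplit also estimates the shaped reward $g_h=T_hF_{h+1}-F_h$. This reward ranks policies exactly as the original reward does. It is nonnegative on active actions, so (2) applies, and its values are small.

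To evaluate small functions accurately, we use the following routine. For $f:\mathcal X\to[0,1]$, the routine $\mathrm{Up}_h(f;\pi,m)$ starts from $p^0\equiv1$. For $l=1,\dots,L=\lceil\log_2K\rceil$, it plays a new fold of $m$ episodes with $\pi$ and lets $p^l$ be the upper estimate for the response $f(x')$ with proxy $p^{l-1}$. It returns $p^L$.

> **Algorithm 2: GeoSplit**
>
> Set $J=8H^4J_0^2$, $U_h=49H(H-h+1)$, $\mathcal A^0\equiv[A]$, and $\bar g^0\equiv1$. For $s=1,2,\dots$, with $m=2^s$, until $K$ episodes have been played:
>
> 1. $(\mathcal A^s,F^s,v^s)\leftarrow$ Pilot$(\mathcal A^{s-1},Lm)$.
> 2. Let $\pi_1$ be uniform on $\mathcal A^s$. For $j=1,\dots,J$:
>    - (a) Play one *estimation* fold of $HLm$ episodes with $\pi_j$. For every $h$, regress $(r+F^s_{h+1}(x'))/H$ with proxy $v^s_h$, obtaining $\tilde q_{j,h}$ and $t_{j,h}$. Set $\tau_{j,h}=\max\{t_{j,h},1/K\}$ and $\beta_{j,h}=\min\{1,\tau_{j,h}/\sqrt J\}$.
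>    - (b) For $h=H,\dots,1$, set $Q_{j,h}=\bar g_h^{s-1}+48H\beta_{j,h}+U_h\,\mathrm{Up}_h(V_{j,h+1}/U_h;\pi_j,m)$ and apply (2).
> 3. For every $h$, set $\Omega_h=\sum_j\tau_{j,h}^{-2}$ and pool the estimation folds:
> $$\hat q^s_h=\operatorname{clip}_{[0,1]}\Big(\Omega_h^{-1}\sum_j\tau_{j,h}^{-2}\tilde q_{j,h}\Big),\quad b^s_h=\min\{1,5\Omega_h^{-1/2}\},\quad \bar g^s_h=\operatorname{clip}_{[0,H]}\big(H(\hat q^s_h+b^s_h)-F^s_h\big).$$

By backward induction, $0\le V_{j,h+1}\le U_h$, so step 2(b) is well defined.

**Remark 2 (Role of the split).** The target $F^s$ is fixed before the estimation folds are collected. Each estimation episode can therefore be used at all $H$ steps, and the $J$ folds can be pooled. Separate folds for separate steps are needed only for the small functions $V_{j,h}$, so their cost falls in the burn-in term.

Both algorithms evaluate their functions only at visited states, and each evaluation combines $O(AK)$ regression outputs. They run in polynomial time and access the features only through inner products.

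To state the bounds, let $\tilde d=\max\{1,\sup_G\log\det(I+B^2G)\}$, where $G$ ranges over the Gram matrices of at most $K$ features from one step. In a linear MDP, $\tilde d\le d\log(1+KB^2)$.

**Theorem 1.** Under Assumptions 1 and 2, for every $K$, GeoElim satisfies
$$R_K\le CH^4\sqrt{\tilde dK\iota\log A}.$$

**Theorem 2.** In a linear MDP, let $\Gamma=d\log(1+K^3B^2)$. For every $K$, GeoSplit satisfies
$$R_K\le C\sqrt{\Gamma H^3K\iota}+C\,\Gamma H^{16}\iota L^2\log^3A .$$

**Remark 3 (Sample complexity and optimality).** The policy of a uniformly random episode has expected suboptimality $R_K/K$. Accuracy $\epsilon$ is thus reached after
$$\tilde O\big(d\cdot\min\{H^8/\epsilon^2,\;H^3/\epsilon^2+H^{16}/\epsilon\}\big)$$
episodes. Domingues et al. (2021) prove a regret lower bound $\Omega(\sqrt{dH^3K})$ for two-action tabular MDPs with at most $d$ pairs, when $d\ge C$, $H\ge C\log d$, and $K\ge dH$. The dependence on $d$ and $K$ in Theorem 1, and the leading term in Theorem 2, are therefore optimal up to logarithms.

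**Remark 4 (Kernel MDPs).** Let $\gamma_K=\sup_G\frac12\log\det(I+G)$. Then $\tilde d\le\max\{1,2B^2\gamma_K\}$, so Theorem 1 gives $\tilde O(H^4\sqrt{\gamma_KK})$ for fixed $B$. In the model of Vakili (2024), the state space is bounded and the transition densities $p_h(x'\mid\cdot)$ have RKHS norm at most $c$. The conditions on $P_h$ in both assumptions then hold with $B=M=\max\{1,c\operatorname{vol}(\mathcal X)\}$.

Continuous actions can be discretized. Since $Q_h^*$ has norm at most $HB$, a finite action set that approximates all features to within $1/(BH^2K)$ lowers the optimal value by at most $1/K$. For Hölder features on a bounded action set of fixed dimension, this needs $\log A=O(\log(BHK))$.

For example, the Matérn rate $\gamma_K=\tilde O(K^{p/(2\alpha+p)})$, for smoothness $\alpha$ in dimension $p$ (Vakili et al., 2021), yields regret $\tilde O(H^4K^{(\alpha+p)/(2\alpha+p)})$. This is the exponent of the bandit lower bound in that dimension (Scarlett et al., 2017).

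## 6 Analysis

We first reduce to a run in which all confidence intervals are correct. We then analyze the pilot and derive the two regret bounds. Let $\Gamma=\tilde d$ for GeoElim, let $\Gamma$ be as in Theorem 2 for GeoSplit, and write
$$\kappa_m=18\iota\Gamma/m.$$
All folds analyzed below have at most $K$ episodes. Lemmas 1–3 are proved in Appendix B.

### 6.1 Concentration of the Regression Estimates

**Lemma 1.** Consider the regression (1) on a fold of $m\le K$ episodes of a policy $\pi$. Suppose that the proxy is valid and fixed before the fold is played, and that the response is fixed before its outcomes are read.

(a) For fixed $z$, we have $|\tilde q(z)-q(z)-\xi|\le\sqrt\lambda B\,t(z)$, where, conditionally on the step-$h$ pairs,
$$\mathbb E\,e^{\theta\xi}\le e^{\theta^2t(z)^2/\iota}\qquad\text{whenever }|\theta|\,t(z)\le\iota.$$

(b) For every $c\in(0,1]$,
$$\mathbb E\,E_\pi\min\{1,3c\,t(z_h)\}\le c\sqrt{\kappa_mE_\pi v(z_h)}+\kappa_m .$$
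In particular, $\mathbb E\,E_\pi u(z_h)\le2\sqrt{\kappa_m}$ for the default proxy.

**The ideal run.** Part (a) concerns one pair at a time, and a union bound over the state space is unavailable. We therefore define the *ideal run* of either algorithm. In it, each estimate $\hat q(z)$ is projected onto $[q(z)-u(z),q(z)+u(z)]$. Each pooled estimate is projected in the same way, with its width $b^s_h$. The projected estimates remain in $[0,1]$. In the ideal run, surely and for all pairs,
$$q-2u\le q^-\le q\le q^+\le q+2u,\qquad |H\hat q_h^s-T_hF^s_{h+1}|\le Hb_h^s.\tag{6}$$

Every proxy in the ideal run is valid. For $\mathrm{Up}$, this follows from $\operatorname{Var}(f(x')\mid z)\le P_hf(z)\le p^l(z)$. For (5), it follows from (6) and $\operatorname{Var}(r/H+y\mid z)\le2H^{-2}+2\operatorname{Var}(y\mid z)$.

**Lemma 2.** The regrets of the actual run and the ideal run differ by at most $1$.

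The rest of this section concerns the ideal run.

**Lemma 3.** For fixed $f$ and $\pi$, the output $p$ of $\mathrm{Up}_h(f;\pi,m)$ satisfies $p\ge P_hf$. Moreover, for every $\zeta\in(0,1/2]$,
$$(1-\zeta)\,\mathbb E\,E_\pi p(z_h)\le E_\pi f(x_{h+1})+3\kappa_m/\zeta.$$

### 6.2 Exploration through Geometric Means

For nonnegative numbers $X_1,\dots,X_n$, write $\mathsf G(X_j)=(\prod_jX_j)^{1/n}$. This function is increasing, concave, homogeneous, and at most the arithmetic mean. Hence, for nonnegative numbers and functions,
$$\mathsf G(X_j+X_j')\ge\mathsf G(X_j)+\mathsf G(X'_j),\qquad \mathsf G(P_hf_j)\ge P_h\mathsf G(f_j).\tag{7}$$

**Lemma 4.** After $n$ rounds of (2), every state $x$ and active action $a$ satisfy
$$\mathsf G(V_{j,h}(x))\ge A^{-1/n}\,\mathsf G(Q_{j,h}(x,a)).$$

*Proof.* Drop $h$ and $x$ from the notation. We have $\pi_{j+1}(a)V_j=\pi_j(a)Q_j(a)$, also when $V_j=0$. By induction, $\pi_{n+1}(a)\prod_jV_j=\pi_1(a)\prod_jQ_j(a)$. The claim follows from $\pi_{n+1}(a)\le1$ and $\pi_1(a)\ge1/A$. ∎

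**Lemma 5.** Suppose that $\mathcal A$ contains all optimal actions. The output $(\mathcal A',F,v)$ of Pilot$(\mathcal A,m)$ has the following properties.

(i) The sets $\mathcal A'$ contain all optimal actions, and $F_h(x)\le T_hF_{h+1}(x,a)$ for all $a\in\mathcal A_h'(x)$.

(ii) Let $W=E[V_1^*(x_1)-F_1(x_1)]$. Then $\Delta(\pi)\le W$ for all $\pi\in\Pi(\mathcal A')$, and $\mathbb EW\le204H^3\sqrt{\kappa_m}$.

(iii) We have $\mathbb E\sup_{\pi\in\Pi(\mathcal A')}E_\pi\sum_hv_h(z_h)\le6+204H^2\sqrt{\kappa_m}$.

*Proof.* **Coverage.** Let $u_h=\min_ju_{j,h}$. Starting from $\psi_{H+1}=0$, define
$$\psi_h(z)=u_h(z)+(1-u_h(z))P_h\psi_{h+1}(z),\qquad \psi_h(x)=\max_{a\in\mathcal A_h(x)}\psi_h(x,a).$$
These functions take values in $[0,1]$. For every active pair $z=(x,a)$,
$$\psi_h(x)\ge\psi_h(z)\ge\max\{u_h(z),\,P_h\psi_{h+1}(z)\}.\tag{8}$$

Since $P_hV_{j,h+1}\le Y_{j,h}\le1$, we have $Q_{j,h}\ge u_h+(1-u_h)P_hV_{j,h+1}$. By (7),
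$$\mathsf G(Q_{j,h})\ge u_h+(1-u_h)P_h\mathsf G(V_{j,h+1}).$$
Lemma 4 and backward induction give $\mathsf G(V_{j,h}(x))\ge A^{-(H-h+1)/J_0}\psi_h(x)$.

Let $u'_{j,h}$ be the width of the fold in step 1(b). By (6), $Q_{j,h}\le u_{j,h}+2u'_{j,h}+P_hV_{j,h+1}$. As $A^{H/J_0}\le e$, we obtain
$$\psi_1(x)\le\frac e{J_0}\sum_jV_{j,1}(x)\le\frac e{J_0}\sum_jE_{\pi_j}\Big[\sum_h(u_{j,h}+2u'_{j,h})(z_h)\,\Big|\,x_1=x\Big].\tag{9}$$
Both widths come from folds played with $\pi_j$. Applying Lemma 1(b) conditionally on $\pi_j$ gives
$$\mathbb E\,E\psi_1(x_1)\le6eH\sqrt{\kappa_m}\le17H\sqrt{\kappa_m}.\tag{10}$$

**Elimination.** By (6),
$$T_hf-2Hu_h\le T_h^-f\le T_hf\le T^+_hf\le T_hf+2Hu_h$$
for each function $f$ used in (3) and (4). Backward induction gives $Q_h^-\le Q_h^*\le Q_h^+$ and $V_h^-\le V_h^*\le V_h^+$. Part (i) now follows from (4).

We claim that $Q_h^+(z)-Q_h^-(z)\le5H\psi_h(z)$. This implies $V_h^+(x)-V_h^-(x)\le5H\psi_h(x)$. If $P_h\psi_{h+1}(z)>1/5$, the claim holds because its right-hand side exceeds $H$. Otherwise, by backward induction,
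$$Q_h^+-Q_h^-\le4Hu_h+5HP_h\psi_{h+1}\le5Hu_h(1-P_h\psi_{h+1})+5HP_h\psi_{h+1}=5H\psi_h .$$
Every $a\in\mathcal A'_h(x)$ therefore satisfies
$$Q_h^*(x,a)\ge Q_h^+(x,a)-5H\psi_h(x)\ge V_h^-(x)-5H\psi_h(x)\ge V_h^*(x)-10H\psi_h(x).$$

**The floor.** For the action attaining the minimum in (4),
$$V_h^*(x)-F_h(x)\le10H\psi_h(x)+2Hu_h(x,a)+P_h(V^*_{h+1}-F_{h+1})(x,a).$$
By (8) and backward induction,
$$V_h^*(x)-F_h(x)\le12H(H-h+1)\psi_h(x).\tag{11}$$
Part (i) also implies $V_h^\pi\ge F_h$ for all $\pi\in\Pi(\mathcal A')$. Together with (10), this proves (ii).

**The proxy.** Let $\pi\in\Pi(\mathcal A')$. Along its trajectory, $F_h-P_hF_{h+1}\le1$ by (i), and both terms lie in $[0,H]$. Shifting the index of summation gives
$$E_\pi\sum_h\big[P_hF_{h+1}^2-(P_hF_{h+1})^2\big]\le E_\pi\sum_h\big[F_h^2-(P_hF_{h+1})^2\big]\le2H^2 .$$
By (6), $v_h\le2H^{-2}+2H^{-2}[P_hF_{h+1}^2-(P_hF_{h+1})^2]+12u_h$. By (8), $E_\pi u_h(z_h)\le E\psi_1(x_1)$. Thus $E_\pi\sum_hv_h\le6+12H\,E\psi_1(x_1)$, and (10) proves (iii). ∎

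### 6.3 Regret Analysis

Let $S$ be the last stage that is started, which is deterministic. Completing that stage can only increase the regret. Set $F^0=0$ and $W_s=E[V_1^*(x_1)-F_1^s(x_1)]$, where $F^s$ is the floor of stage $s$. By induction, Lemma 5 applies at every stage.

*Proof of Theorem 1.* Stage $s$ has $2HJ_02^s$ episodes. If $S=1$, then $K\le4HJ_0$ and $R_K\le HK\le2H\sqrt{HJ_0K}$, which suffices. Otherwise $2^S\le K/(HJ_0)$.

Every policy of stage $s$ lies in $\Pi(\mathcal A^{s-1})$. Lemma 5(ii), together with $W_0\le H$ and $\kappa_1\geq1$, bounds the regret of the ideal run by
$$\sum_{s=1}^S2HJ_02^s\cdot204H^3\sqrt{\kappa_{2^{s-1}}}\le CH^4J_0\sqrt{\iota\tilde d\,2^S}\le C\sqrt{H^7J_0\iota\tilde dK}.\tag{12}$$
The theorem follows from $J_0\le3H\log A$ and Lemma 2. ∎

We turn to GeoSplit. Put
$$\eta=J_0/J=1/(8H^4J_0),\qquad n_s=2JHL2^s=16H^5J_0^2L2^s .$$
In stage $s$, step 2 uses $n_s$ episodes and the pilot uses $\eta n_s$. Define
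$$\rho_s=\frac1J\sum_{j=1}^J\Delta(\pi_j),\qquad D_s=\sup_{\pi\in\Pi(\mathcal A^s)}\Big\{8H\,E_\pi\sum_hb^s_h(z_h)-\Delta(\pi)\Big\},$$
where the $\pi_j$ are the policies of step 2 and $b^0\equiv1/H$. We have $D_s\ge0$ because an optimal policy is active, and $D_0\le8H$. Lemma 5(ii) gives
$$\eta\,\mathbb EW_{s-1}\le204\eta H^3\sqrt{\kappa_{L2^{s-1}}}\le C\sqrt{\Gamma H^3\iota/n_s}.\tag{13}$$
For $s=1$, this follows instead from $W_0\le H$ and $L\le\iota$.

**Lemma 6.** If $n_s\le2K$, then
$$\mathbb E[D_s+\rho_s]\le\tfrac13\mathbb ED_{s-1}+C\sqrt{\Gamma H^3\iota/n_s}+CH^4\kappa_{2^s}/\eta .$$

*Proof.* Write $m=2^s$ and $g_h=T_hF^{s-1}_{h+1}-F_h^{s-1}$. On the actions of $\mathcal A^{s-1}\supseteq\mathcal A^s$, Lemma 5(i) and (6) give
$$0\le g_h\le\bar g^{s-1}_h\le g_h+2Hb_h^{s-1}.$$
For $s=1$, this holds because $g_h=r_h$. By telescoping, $E_\pi\sum_hg_h=W_{s-1}-\Delta(\pi)$ for every $\pi$. We bound $\bar V=J^{-1}\sum_jEV_{j,1}(x_1)$ from both sides.

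**Lower bound.** We have $\beta_{j,h}^{-2}\le1+J\tau_{j,h}^{-2}$, so the AM–GM inequality gives $\mathsf G(\beta_{j,h})^{-2}\le1+\Omega_h$. Since $(b_h^s)^2(1+\Omega_h)\le26$, it follows that $b^s_h\le6\,\mathsf G(\beta_{j,h})$. By (7) and Lemma 3, on active pairs,
$$\mathsf G(Q_{j,h})\ge g_h+8Hb_h^s+P_h\mathsf G(V_{j,h+1}).$$
All terms are nonnegative. Applying Lemma 4 at each step along any $\pi\in\Pi(\mathcal A^s)$ gives $\bar V\ge A^{-H/J}E_\pi\sum_h(g_h+8Hb_h^s)$. As $A^{-H/J}\ge1-\eta$,
$$\bar V\ge(1-\eta)(W_{s-1}+D_s).\tag{14}$$

**Upper bound.** Apply Lemma 3 with $\zeta=\eta/H$, conditionally on $\pi_j$ and $V_{j,h+1}$. Since $U_h\le49H^2$,
$$(1-\zeta)\,\mathbb EE_{\pi_j}V_{j,h}\le\mathbb EE_{\pi_j}\big[\bar g_h^{s-1}+48H\beta_{j,h}+V_{j,h+1}\big]+147H^2\kappa_m/\zeta .$$
The definition of $D_{s-1}$ gives
$$E_{\pi_j}\sum_h\bar g_h^{s-1}\le W_{s-1}-\Delta(\pi_j)+\tfrac14\big(D_{s-1}+\Delta(\pi_j)\big).$$
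We unroll the first inequality, use $(1-\zeta)^H\ge1-\eta$, and average over $j$. This yields
$$(1-\eta)\,\mathbb E\bar V\le\mathbb E\big[W_{s-1}-\tfrac34\rho_s+\tfrac14D_{s-1}\big]+\varepsilon,\qquad \varepsilon=\frac{48H}J\sum_{j,h}\mathbb EE_{\pi_j}\beta_{j,h}+\frac{147H^4\kappa_m}\eta.\tag{15}$$

**Bonus term.** We have $\beta_{j,h}\le\min\{1,3t_{j,h}/\sqrt J\}+1/K$ and $\kappa_{HLm}/J=36\iota\Gamma/n_s$. Apply Lemma 1(b) with $c=J^{-1/2}$, followed by the Cauchy–Schwarz inequality and Lemma 5(iii). For each $j$,
$$\sum_h\mathbb EE_{\pi_j}\beta_{j,h}\le\sqrt{\frac{36H\iota\Gamma}{n_s}\big(6+204H^2\sqrt{\kappa_m}\big)}+2H\kappa_m .$$
Since $\sqrt{6+x}\le6+x$ for $x\geq0$ and $\Gamma H^3\iota/n_s\le\kappa_m$, we get
$$\varepsilon\le C\sqrt{\Gamma H^3\iota/n_s}+CH^4\kappa_m/\eta .$$

Finally, combine (14) and (15), using $(1-\eta)^2\ge1-2\eta\ge3/4$:
$$\tfrac34\mathbb E[D_s+\rho_s]\le\tfrac14\mathbb ED_{s-1}+2\eta\,\mathbb EW_{s-1}+\varepsilon .$$
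The lemma follows from (13). ∎

*Proof of Theorem 2.* If $S=1$, then $R_K\le HK\le2Hn_1$, which is within the burn-in term. Otherwise $n_S\le2K$ and $S\le L$.

By (13), the pilot of stage $s$ has regret at most $\eta n_s\mathbb EW_{s-1}\le C\sqrt{\Gamma H^3\iota n_s}$. Step 2 has regret at most $X_s=n_s\mathbb E[D_s+\rho_s]$. Put $X_0=n_0D_0\le128H^6J_0^2L$. Multiplying Lemma 6 by $n_s=2n_{s-1}$ gives
$$X_s\le\tfrac23X_{s-1}+C\sqrt{\Gamma H^3\iota n_s}+C\,\Gamma H^{13}J_0^3\iota L .$$
We sum over $s\le S$ and use $\sum_s\sqrt{n_s}\le C\sqrt K$. The total regret of the ideal run is then at most
$$C\sqrt{\Gamma H^3K\iota}+C\,\Gamma H^{13}J_0^3\iota L^2 .$$
The theorem follows from $J_0\le3H\log A$ and Lemma 2. ∎

## 7 Conclusion and Future Work

With few actions, the sample complexity of linear MDPs is linear in $d$ up to logarithms, at every accuracy, and the minimax rate is reached after a burn-in linear in $d$. The reason is that exploration can be completed in a number of rounds that does not depend on the dimension. The same property gives $\sqrt{\gamma_KK}$ regret in kernel MDPs.

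We have not optimized the powers of $H$ and $\log A$. It remains open whether $\tilde O(\sqrt{dH^3K})$ is attainable with no burn-in at all, as it is in tabular MDPs. Our results also do not cover initial states that depend on the agent's past observations.

## References

- A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- M. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT, 2019.
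- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.
- O. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- P. Hu, Y. Chen, and L. Huang. Nearly minimax optimal reinforcement learning with linear function approximation. arXiv:2206.11489, 2022.
- C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- A. Kayal, S. Vakili, L. Toni, and A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. AISTATS, 2025.
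- Q. Liu, G. Weisz, A. György, C. Jin, and C. Szepesvári. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. NeurIPS, 2023.
- A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. ICML, 1999.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.
- S. Silvey, D. Titterington, and B. Torsney. An algorithm for optimal designs on a finite design space. Communications in Statistics, 1978.
- S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. COLT, 2024.
- S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
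- S. Vakili and J. Olkhovskaya. Kernelized reinforcement learning with order optimal regret bounds. NeurIPS, 2023.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- D. Vial, A. Parulekar, S. Shakkottai, and R. Srikant. Improved algorithms for misspecified linear Markov decision processes. AISTATS, 2022.
- L. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. ICML, 2019.
- Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. NeurIPS, 2020.
- A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- Z. Zhang, Y. Chen, J. Lee, and S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
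- Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
- D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.
- D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## Appendix A. Refined Algorithm for a Fixed Sequence of Initial States

Suppose that the initial states $x^1,\dots,x^K$ are arbitrary and unknown, but fixed in advance. The regret is now $\mathbb E\sum_k(V_1^*-V_1^{\pi^{(k)}})(x^k)$. We modify GeoElim so that its folds are filled concurrently.

List all folds of its $S$ stages, and let $N\ge K$ be the sum of their nominal sizes. Before episode $k$, recompute every stage from the current contents of the folds, which may be empty. Call the results *version $k$*. Then draw a fold independently, choosing one of nominal size $m$ with probability $m/N$. Play version $k$ of its policy and add the episode to that fold.

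**Theorem 3.** Under Assumptions 1 and 2, this algorithm satisfies the bound of Theorem 1.

*Proof.* The case $S=1$ is trivial as before, so assume $S\ge2$. Then $N\le3K$.

Condition on the assignment of episodes to folds. Every version of the policy and responses of a fold depends only on data that precede it in the order of Appendix B.2. We can therefore generate the data one whole fold at a time in that order. The proof of Lemma 1(a) uses only conditional independence of the outcomes, so it still applies. The proof of Lemma 2 then goes through with at most $5NK\le15K^2$ regressions, counting versions, and with a point mass as the law of each initial state. It remains to analyze the ideal run.

Consider a fold of nominal size $m$ for step $h$, and let $n$ be its final size. Let $\pi^k$ and $u^k$ be version $k$ of its policy and width. By (16) below, with $c=1$ and $v\equiv1$, the sum of $u^k$ at the step-$h$ pairs of the fold's own episodes is at most
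$$\min\{n,\sqrt{18\iota\Gamma n}+6\iota\Gamma\}\le2\sqrt{18\iota\Gamma n}.$$
The fold of episode $k$ is drawn independently of version $k$, and $\mathbb En\le m$. Hence
$$\mathbb E\sum_{k=1}^KE_{\pi^k}\big[u^k(z_h)\mid x_1=x^k\big]\le\frac Nm\cdot2\sqrt{18\iota\Gamma m}=2N\sqrt{\kappa_m}.$$

The pointwise inequalities (9) and (11) hold for every version. Writing $F^{s,k}$ for version $k$ of the floor of stage $s$, we obtain
$$\mathbb E\sum_k(V_1^*-F_1^{s,k})(x^k)\le204H^3N\sqrt{\kappa_{2^s}}.$$
This also holds for $s=0$, where $F^{0,k}=0$. Episode $k$ is assigned to stage $s$ with probability $2HJ_02^s/N$, and its regret is then at most $(V_1^*-F_1^{s-1,k})(x^k)$. Summing over $k$ and $s$ gives the left-hand side of (12). ∎

## Appendix B. Deferred Proofs for Section 6

### B.1 Proof of Lemma 1

(a) Let $a_i$ be the coefficient of $y_i$ in (1), and put $\xi=\sum_ia_i(y_i-q(z_i))$. Then
$$\tilde q(z)-q(z)-\xi=-\lambda\langle\phi_h(z),\Sigma_m^{-1}w\rangle .$$
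Since $\Sigma_m\succeq\lambda I$ and $\iota\ge1$, this is at most $\sqrt\lambda B\,t(z)$ in absolute value. Using $t_m(z_i)\le t_{i-1}(z_i)\le\sigma_i^2$, we also have
$$|a_i|\le\frac{t(z)\,t_m(z_i)}{\iota\sigma_i^2}\le\frac{t(z)}\iota,\qquad \sum_ia_i^2v(z_i)\le\sum_ia_i^2\sigma_i^2\le\frac{t(z)^2}\iota .$$
Given the pairs $z_i$, the variables $y_i-q(z_i)$ are independent, centered, and bounded by $1$ in absolute value. The claim follows from $e^x\le1+x+x^2$ for $|x|\le1$.

(b) Put $\ell_i=\sigma_i^{-2}\|\phi_i\|^2_{\Sigma_{i-1}^{-1}}$ and $\ell_i'=\min\{1,\ell_i\}$. The standard elliptical potential argument gives
$$\sum_i\ell_i'\le2\sum_i\log(1+\ell_i)=2\log\det(\Sigma_m/\lambda)\le2\Gamma .$$
In GeoElim, the last step holds because $\sigma_i^2\ge1$ and $\lambda=B^{-2}$. In GeoSplit, it holds because $\Sigma_m/\lambda\preceq(1+K^3B^2)I$.

Let $\omega_i=t_{i-1}(z_i)$ and $v_i=\max\{v(z_i),1/K\}$. Then $\omega_i^2=\iota\ell_i(v_i+\omega_i)$, so $\omega_i\le\sqrt{\iota\ell_iv_i}+\iota\ell_i$. Consequently,
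$$\min\{1,3c\,\omega_i\}\le3c\sqrt{\iota\ell'_iv_i}+3\iota\ell'_i,$$
where the case $\ell_i>1$ is trivial. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^m\min\{1,3c\,\omega_i\}\le c\sqrt{18\iota\Gamma\sum_iv_i}+6\iota\Gamma.\tag{16}$$

We have $t\le t_{i-1}$, and $z_i$ is a draw from the step-$h$ law of $\pi$ that is independent of $t_{i-1}$. The left-hand side of (b) is therefore at most $\mathbb E\min\{1,3c\,\omega_i\}$ for each $i$. Averaging over $i$ and applying Jensen's inequality to (16) bounds it by
$$c\sqrt{\kappa_m(E_\pi v+1/K)}+\kappa_m/3.$$
Since $1/K\le\kappa_m/18$, part (b) follows. For $v\equiv1$, use $\min\{1,\sqrt{\kappa_m}+\kappa_m\}\le2\sqrt{\kappa_m}$. ∎

### B.2 Proof of Lemma 2

**Order of generation.** Generate the episodes chronologically, with one exception. For an episode sealed at step $h$, postpone the step-$h$ outcome and the rest of the episode until step 2 of the pilot reaches $h$, or until the run ends. Nothing computed in between depends on the postponed variables, so the joint law is unchanged.

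This order has two properties.

1. The response and proxy of each regression are determined before its outcomes are generated.
2. An estimate for step $h$ is evaluated only at step-$h$ states generated after that estimate is determined.

For the second property, note that functions are evaluated for three purposes: to choose actions, to compute proxies at the pairs of a new fold, and to compute responses at newly read next states. A step-$h$ function at $x$ uses only step-$h$ estimates at the same $x$.

**Single estimates.** Work in the ideal run, where all proxies are valid, and fix $z$. If $t(z)=0$, the error is zero. Otherwise Lemma 1(a), with $\theta=\pm\iota/t(z)$, gives $\Pr(|\xi|>2t(z))\le2e^{-\iota}$. The bias is at most $t(z)$. Clipping does not increase the error and keeps it at most $1$. Hence the projection changes $\hat q(z)$ with probability at most $2e^{-\iota}$.

**Pooled estimates.** Fix $h$ and $z$, and drop them from the notation. Let $\xi_j$ be the noise term of estimation fold $j$. Pooling occurs within $K$ episodes only if $J\le K$. If $\Omega\le1$, the width is $1$ and the projection has no effect. Otherwise $\Omega\in(4^{l-1},4^l]$ for an integer $1\le l\le2K$, because $\Omega\le K^3$.

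For each such $l$, put
$$\theta_j=\iota\,2^{-l}\tau_j^{-2}\,\mathbf 1\Big\{\sum_{i\le j}\tau_i^{-2}\le4^l\Big\}.$$
This coefficient is determined by the earlier data and the step-$h$ pairs of fold $j$. Moreover, $\theta_jt_j\le\iota$ and $\sum_j\theta_j^2t_j^2/\iota\le\iota$. By Lemma 1(a) and successive conditioning,
$$\mathbb E\prod_j\exp\big(\pm\theta_j\xi_j-\theta_j^2t_j^2/\iota\big)\le1.$$
Hence $\Pr(|\sum_j\theta_j\xi_j|>2\iota)\le2e^{-\iota}$. Outside the union of these events over $l$,
$$\Big|\sum_j\tau_j^{-2}\xi_j\Big|\le2^{l+1}\le4\sqrt\Omega$$
for the realized value of $l$. Since $\sqrt\lambda B=K^{-1/2}$, the pooled bias is at most
$$\Omega^{-1}K^{-1/2}\sum_j\tau_j^{-1}\le\sqrt{J/(K\Omega)}\le\Omega^{-1/2}.$$
The total error is then at most $5\Omega^{-1/2}$. The projection thus changes the pooled estimate at $z$ with probability at most $4Ke^{-\iota}$.

**Coupling.** For a single or pooled estimate, let $\mathcal B$ be the set of states at which the projection changes its value for some action. For every fixed $x$, we have shown that $\Pr(x\in\mathcal B)\le4AKe^{-\iota}$.

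Consider a state of the same step that is generated after this estimate. Its conditional law is dominated by a deterministic measure $\nu$ of mass at most $M$, namely the initial distribution or a measure from Assumption 2. By Fubini's theorem, it lies in $\mathcal B$ with probability at most
$$\mathbb E\,\nu(\mathcal B)\le4MAKe^{-\iota}.$$

There are at most $5K\le15K^2$ estimates, and each has at most $K$ later states at its step. The probability that any such state lies in the corresponding set $\mathcal B$ is therefore at most $60MAK^4e^{-\iota}=1/(HK)$.

Now drive the actual and ideal runs with the same random seeds. Outside the event just bounded, induction along the order of generation shows that both runs supply the same numbers to every regression and use the same action probabilities at every visited state. They therefore collect the same rewards. In either run, the regret is the optimal expected total reward minus the expected reward collected. The two regrets thus differ by at most $HK\cdot1/(HK)=1$. ∎

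### B.3 Proof of Lemma 3

By (6), $P_hf\le p^l\le P_hf+2u^l$, where $u^l$ is the width of the $l$-th fold. Let $\mu=E_\pi f(x_{h+1})$ and $\mu_l=\mathbb EE_\pi p^l(z_h)$. Apply Lemma 1(b) conditionally on $p^{l-1}$, followed by Jensen's inequality and the AM–GM inequality:
$$\mu_l\le\mu+2\sqrt{\kappa_m\mu_{l-1}}+2\kappa_m\le\mu+\zeta\mu_{l-1}+2\kappa_m/\zeta .$$
Since $\mu_0=1$, we obtain $\mu_L\le(\mu+2\kappa_m/\zeta)/(1-\zeta)+\zeta^L$. The claim follows from $\zeta^L\le1/K\le\kappa_m$. ∎
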